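# Centered FLUE: The Price of Uncoordinated Decoding in Coded Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated algorithm FLUE, each client decodes coded gradients with a private matrix that it may change in every cycle. The existing analysis requires these matrices to come from a finite set and to mix. We ask what happens when those requirements are dropped. Let $n$ be the code length, $L$ the smoothness constant and $K$ the condition number of the decoded problem. We show that FLUE still converges, and that its largest safe step size has order $1/(LK)$ for every $n\ge3$. We then evaluate each gradient at the midpoint of the descent and ascent iterates. This gives exact linear convergence, with a worst-case cost that depends on the code length. For $n\ge K^{\varepsilon}$, halving the error takes
$$\tilde\Theta\big(K^{3/2}\min\{n,K\}^{1/2}\big)$$
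cycles at the best constant step size below $1/L$. The bound is independent of the dimension and of the number of clients. The lower bound holds for quadratic losses in the plane.

*Keywords: federated learning, distributed optimization, gradient coding.*

## 1. Introduction

Gradient coding [8] recovers a full gradient from linear combinations of partial gradients. CoDGraD [2] and FLUE [1] turn the signed decoding coefficients into averaging weights by keeping both a descent iterate and an ascent iterate. FLUE also lets every client choose its own decoding rows.

Both analyses rely on consensus. CoDGraD assumes a fixed matrix with a spectral gap. FLUE assumes a finite set of stochastic indecomposable aperiodic (SIA) matrices, and leaves random encoders and further reductions in coordination for future work. Mixing assumptions also remain in the related literature on decentralized SGD. Even when every neighborhood reproduces the global gradient, the bounds of Le Bars et al. [6] and Dandi et al. [5] require steps $O(p/L)$, where $p$ is a mixing parameter. Takezawa et al. [7] refine the dependence on the topology beyond the spectral gap.

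We ask how much harm the clients can do by choosing valid decoding rows in the worst possible order. For a centered version of FLUE, the answer is governed by the length of the code. To our knowledge, no such dependence was known.

Three ideas are borrowed. Evaluating gradients at the model before its descent or ascent displacement follows [2]. Running the averaging weights backward as a Markov chain, with variance as a potential, is standard in consensus theory [9]. The exponent $1/3$ behind our result appears in the coin problem of Braverman, Garg and Zamir [4]. Lemma 3 is a vector-valued relative of their width lower bound, and the recursion in Lemma 6 is modeled on their recursive majority.

### 1.1 Key Contributions

- FLUE converges with arbitrary time-varying encoders and private decoders, with no connectivity, SIA or finiteness assumption (Theorem 1).
- Its safe step size is $\Theta(1/(LK))$ (Theorems 2 and 4(a)).
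- Centered FLUE tolerates steps $\tilde\Omega(1/(L\sqrt{nK}))$, however many clients decode privately (Theorem 3, the main upper bound).
- An explicit decoding schedule shows that this dependence on $n$ and $K$ is optimal (Theorem 4(b) and Corollary 5).

Sections 2 and 3 give the model and the algorithm. Sections 4 and 5 state the guarantees, Section 6 states the lower bounds, and Section 7 concludes. The proofs are in Appendices A–C.

## 2. Problem Setup

There are $N$ clients, who minimize $f=\frac1N\sum_{l=1}^Nf_l$ on $\mathbb R^d$.

**Assumption 1.** Each $\nabla f_l$ is $L$-Lipschitz. The function $f$ is convex and has a nonempty set $X^*$ of minimizers. The $f_l$ need not be convex.

The code has $n$ rows, which we call *slots*. In cycle $k$ the encoding matrix is $B(k)\in[-1,1]^{n\times N}$, and client $l$ uses a decoding matrix $A^l(k)\in\mathbb R^{n\times n}$. The sequence of all these matrices is a *schedule*.

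**Assumption 2.** There are $\gamma,w\in(0,1]$ such that, for all $l,i,k$:

- **(a)** $\sum_j|A^l_{ij}(k)|=1$.
- **(b)** If $k\ge1$, every entry in row $i$ of $A^l(k)B(k-1)$ equals the same number $w_{li}(k)\ge w$.
- **(c)** $A^l_{ii}(k)=\gamma_i(k)\ge\gamma$ does not depend on $l$.

These are the normalization, decoding and common-diagonal conditions of [1], with uniform lower bounds. They imply $w_{li}(k)\le1$. The schedule is otherwise arbitrary.

When $f$ is $\mu$-strongly convex with minimizer $x^*$ and the step size $\alpha$ is constant, put
$$K=\frac{L}{w\mu},\qquad \beta=\alpha w\mu=\frac{\alpha L}{K},\qquad \zeta=\frac1N\sum_l|\nabla f_l(x^*)|.$$
The letter $C$ denotes absolute constants that may change from line to line.

## 3. Main Algorithm

### 3.1 FLUE: Special Form

We use the form of FLUE without surpluses, in which the descent and ascent halves of a cycle share their decoding rows. Client $l$ stores $x^+_{li}$ and $x^-_{li}$ for each slot $i$. One cycle is
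$$u_{li}(k+1)=\frac{\gamma_i(k)}N\sum_{l'}x^+_{l'i}(k)+\sum_{j\ne i}|A^l_{ij}(k)|\,x_{lj}^{\operatorname{sgn}A^l_{ij}(k)}(k),\tag{1}$$
$$x^\pm_{li}(k+1)=u_{li}(k+1)\mp\frac{\alpha_k}N\sum_{l'}B_{il'}(k)\nabla f_{l'}\big(p^\pm_{l'i}(k)\big).\tag{2}$$
The server supplies the sums over $l'$ by averaging the clients' proxies. As in the matrix form of [1], the diagonal term uses $x^+$ in both halves. FLUE evaluates gradients at $p^\pm_{li}=x^\pm_{li}$. We measure the error at the models $u_{li}$.

### 3.2 FLUE: Centered Form

*Centered FLUE* uses
$$p^+_{li}=p^-_{li}=\tfrac12(x^+_{li}+x^-_{li}).$$
Each client computes this point locally. For $k\ge1$ it equals $u_{li}(k)$.

## 4. Convergence Analysis

Assumptions 1 and 2 are in force from here on.

**Theorem 1.** Let $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For both forms and every schedule,
$$\max_{l,i}\operatorname{dist}(u_{li}(k),X^*)\to0.$$

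## 5. Convergence Rate

From now on $f$ is $\mu$-strongly convex and the step size is constant. Write $r(k)=\max_{l,i}|u_{li}(k)-x^*|$.

**Theorem 2.** Let $\alpha L\le\gamma^2/(80K)$. For every schedule there is a $Z$, determined by the first iterates, such that for $k\ge2$
$$r(k)^2\le Z(1-\beta/2)^k+192(K\alpha\zeta/\gamma)^2\quad\text{for FLUE},$$
$$r(k)^2\le Z(1-\beta)^k\quad\text{for centered FLUE}.$$

This gives a time scale of order $K^2$. Shorter codes allow larger steps.

**Theorem 3.** There is $c(\gamma)>0$ with the following property. Suppose that
$$\alpha L\le\frac{c(\gamma)}{\sqrt{nK}\,\log^3(2nK)},$$
and let $T=\lceil2/\beta\rceil+1$ and $\bar r(k)=\max\{r(k-1),r(k)\}$. For every $N$, $d$ and schedule, centered FLUE satisfies
$$\bar r(k+T)\le\tfrac12\bar r(k),\qquad \max_{0\le j\le T}r(k+j)\le2\bar r(k)\qquad(k\ge2).$$

The proof traces a model back through its ancestors. The accumulated decoding error is controlled by $\alpha L/\gamma$ times the length of this path. Over $T$ cycles the server forms only $nT$ slot averages, which limits the length to $\tilde O((nT)^{1/3})$ times the current error.

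## 6. Worst-Case Instances

**Theorem 4.** Let $N\ge3$, $L\ge2\mu$, $w\le1/2$, $\gamma\le1/6$ and $\alpha L\le1$. There are quadratic losses on $\mathbb R^2$ and a fixed encoder for which the following hold, with suitable initial values.

**(a)** If $n\ge3$ and $\alpha L>128/K$, then FLUE diverges under a fixed decoding matrix that has a positive column.

**(b)** If $\ell\ge1$ is an integer, $n\ge100\,\ell K^{1/\ell}$ and
$$\alpha L\ge\frac{C^\ell\log K}{\min\{K,\sqrt{nK}\}},$$
then centered FLUE diverges exponentially under some schedule.

When $L=2\mu$, all the losses are convex.

Let $\alpha^*$ be the supremum of those $\bar\alpha\le1/L$ for which centered FLUE converges for every $\alpha<\bar\alpha$, all losses and all schedules with the given parameters.

**Corollary 5.** Fix $\gamma\le1/6$ and $\varepsilon>0$. Let $N\ge3$, $L\ge2\mu$, $w\le1/2$ and $K\to\infty$. If $n\ge K^\varepsilon$, then up to powers of $\log K$,
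$$L\alpha^*\asymp\frac1{\min\{K,\sqrt{nK}\}}.$$
At the best constant step $\alpha\le1/L$, the worst-case number of cycles per halving of the error is then $\tilde\Theta(K^{3/2}\min\{n,K\}^{1/2})$. If we assume only that $n/\log K\to\infty$, both statements hold up to factors $K^{o(1)}$.

## 7. Conclusion

Exact decoding can replace the mixing assumptions of FLUE. For the centered form, the cost of arbitrary decoding grows as the square root of the code length until it saturates at $K^2$.

We have not determined the logarithmic factors or the threshold for $n=O(\log K)$. The common diagonal in Assumption 2(c) is still required. Surpluses and privacy are not analyzed here.

## Appendix A: Convergence Analysis

### A.1 Auxiliary Variables

Translate so that $x^*=0\in X^*$ and $f(0)=0$. Call a pair $s=(l,i)$ a *state*. Let $P(k)$ be the stochastic matrix whose row $(l,i)$ puts weight $\gamma_i(k)/N$ on each $(l',i)$, and weight $|A^l_{ij}(k)|$ on $(l,j)$ for $j\ne i$.

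From any state at any time, run the backward Markov chain $\Pr(S_k=s'\mid S_{k+1}=s)=P_{ss'}(k)$. We call it the *lineage*. Put
$$U_k=u_{S_k}(k),\qquad V_k=\mathbb E[U_k\mid S_{k+1}],\qquad \delta_k=\max_{s,\pm}|p_s^\pm(k)-u_s(k)|.$$
For centered FLUE, $\delta_k=0$. For FLUE, (2) gives
$$\delta_{k+1}\le\alpha_k\big(\zeta+L\max_s|u_s(k)|+L\delta_k\big).\tag{3}$$

**Lemma 1.** For $k\ge2$,
$$U_{k+1}=V_k-t_k\nabla f(V_k)+e_k,$$
where $t_k\in[w\alpha_{k-1},\alpha_{k-1}]$ and $e_k$ are functions of $S_{k+1}$, and
$$|e_k|\le\frac{\alpha_{k-1}L}\gamma\,\mathbb E\big[|U_{k-1}-V_k|\ \big|\ S_{k+1}\big]+\alpha_{k-1}L\delta_{k-1}.$$

**Proof.** Let $S_{k+1}=(l,i)$. Substituting (2) into (1) gives
$$U_{k+1}=V_k-\frac{\alpha_{k-1}}N\sum_{j,l'}A^l_{ij}(k)B_{jl'}(k-1)\nabla f_{l'}\big(p^{\operatorname{sgn}A^l_{ij}(k)}_{l'j}(k-1)\big).$$
If every gradient were evaluated at $V_k$, the subtracted term would be $\alpha_{k-1}w_{li}(k)\nabla f(V_k)$, by Assumption 2(b). The difference is at most
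$$\alpha_{k-1}L\Big(\delta_{k-1}+\sum_{j,l'}\frac{|A^l_{ij}(k)|}N\,|u_{l'j}(k-1)-V_k|\Big).$$
The slot of $S_k$ is $j$ with probability $|A^l_{ij}(k)|$. Hence $\Pr(S_{k-1}=(l',j)\mid S_{k+1})\ge\gamma|A^l_{ij}(k)|/N$, and the bound follows. ∎

### A.2 Convergence Theorems

Let $0<\epsilon\le1$, and let $\phi$ be a differentiable function satisfying
$$\epsilon|h|^2\le\phi(x+h)-\phi(x)-\langle\nabla\phi(x),h\rangle\le2|h|^2.$$
Define
$$\Psi_s(k)=\phi(u_s(k))+\tfrac\epsilon2\,\mathbb E\big[|U_{k-1}-U_k|^2\mid S_k=s\big],\qquad\Phi_k=\max_s\Psi_s(k).$$

**Lemma 2.** Let $\eta=2\alpha_{k-1}L/\gamma$ satisfy $\eta^2\le\epsilon/60$. Given $S_{k+1}=s$, write $V=V_k$, $t=t_k$ and $\delta=\delta_{k-1}$, and evaluate all gradients at $V$. Then $\phi(V)\le\Phi_k$ and
$$\Psi_s(k+1)\le\tfrac34\Phi_k+\tfrac14\phi(V)-t\langle\nabla\phi,\nabla f\rangle+\varrho,$$
where
$$\varrho=2\eta^2|\nabla\phi|^2/\epsilon+\eta\delta|\nabla\phi|+8t^2|\nabla f|^2+8\eta^2\delta^2.$$

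**Proof.** Condition on $S_{k+1}=s$. Put $\sigma^2=\mathbb E|U_k-V|^2$, $m^2=\mathbb E|U_{k-1}-U_k|^2$ and $v^2=\sigma^2+m^2$. Averaging $\Psi(k)$ over $S_k$ gives
$$\Phi_k\ge\phi(V)+\epsilon\sigma^2+\tfrac\epsilon2m^2.\tag{4}$$
With $h=-t\nabla f+e_k$,
$$\Psi_s(k+1)\le\phi(V)+\tfrac\epsilon2\sigma^2+\langle\nabla\phi,h\rangle+\tfrac52|h|^2.$$
Lemma 1 gives $|e_k|\le\eta(v+\delta)$. Therefore $|h|^2\le3(t^2|\nabla f|^2+\eta^2v^2+\eta^2\delta^2)$. We also have
$$\eta v|\nabla\phi|\le\tfrac\epsilon8v^2+2\eta^2|\nabla\phi|^2/\epsilon,\qquad\tfrac{15}2\eta^2v^2\le\tfrac\epsilon8v^2.$$
The terms in $\sigma$ and $m$ thus total at most $\frac{3\epsilon}4\sigma^2+\frac\epsilon4m^2$. By (4), this is at most $\frac34(\Phi_k-\phi(V))$. ∎

**Proof of Theorem 1.** Constants in this proof may depend on the instance. First take $\phi=|x|^2$ and $\epsilon=1$, and put $M_k=1+\max_{2\le j\le k}\Phi_j$. Eventually $\alpha_kL\le1/2$. Induction in (3) then gives $\delta_k=O(\sqrt{M_k})$, and hence $\delta_{k+1}=O(\alpha_k\sqrt{M_k})$.

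Since $\langle x,\nabla f(x)\rangle\ge0$, Lemma 2 yields
$$M_{k+1}\le\big(1+O(\alpha_{k-1}^2+\alpha_{k-2}^2)\big)M_k.$$
All the models therefore lie in a ball $|x|\le R$.

Now take $\phi=\operatorname{dist}(x,X^*)^2+\epsilon|x|^2$. Convexity gives $\langle\nabla\phi,\nabla f\rangle\ge2f$. The remainder $\varrho$ is bounded, uniformly in $s$, by a summable sequence $\varrho_k$.

If $\phi(V)>\epsilon(R^2+1)$, then $\operatorname{dist}(V,X^*)^2>\epsilon$. In that case compactness gives $f(V)\ge c_\epsilon>0$. Put $b_k=(\Phi_k-\epsilon(R^2+1))_+$. Applying Lemma 2 in this case and in the complementary one gives, for large $k$,
$$b_{k+1}\le b_k-\min\{b_k/4,\ 2wc_\epsilon\alpha_{k-1}\}+\varrho_k.$$
So $b_k$ converges and the minima are summable. Since $\sum\alpha_k=\infty$, the limit is $0$. Finally let $\epsilon\to0$. ∎

**Proof of Theorem 2.** Take $\phi=|x|^2$ and $\epsilon=1$. The hypothesis gives $\eta^2\le\beta/20$ and $\beta\le1/80$. We use
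$$t|\nabla f|\le\tfrac\eta2|V|,\qquad t\langle\nabla\phi,\nabla f\rangle\ge2\beta|V|^2,\qquad2\eta\delta|V|\le\tfrac\beta2|V|^2+\tfrac{2\eta^2\delta^2}\beta.$$
Lemma 2 and $|V|^2\le\Phi_k$ then give
$$\Phi_{k+1}\le(1-\beta)\Phi_k+3\eta^2\delta_{k-1}^2/\beta.\tag{5}$$
This proves the centered case.

For FLUE, put $Z_k=Z(1-\beta/2)^k+48(\eta\alpha\zeta/\beta)^2$, and note that $\eta/\beta=2K/\gamma$. We claim that $\Phi_k\le Z_k$ and $\delta_k\le2\alpha(L\sqrt{Z_k}+\zeta)$. Choose $Z$ so that the claims hold initially. By (3),
$$\delta_{k+1}\le\alpha(1+2\alpha L)(L\sqrt{Z_k}+\zeta)\le2\alpha(L\sqrt{Z_{k+1}}+\zeta).$$
By (5), $\alpha L\le\eta/2$ and $Z_{k-1}\le2Z_k$,
$$\Phi_{k+1}\le(1-\beta+12\eta^4/\beta)Z_k+24\eta^2\alpha^2\zeta^2/\beta\le Z_{k+1}.\qquad∎$$

## Appendix B: Rate of Convergence

### B.1 Length of a Markov Path

**Lemma 3.** A Markov chain starts at a fixed node of a finite acyclic graph with $M\ge1$ nonterminal nodes. Node $v$ has a position $x_v\in\mathbb R^d$ with $|x_v|\le R$, and is visited with probability $\pi_v$. For nonterminal $v$, let $Y_v$ be the random next position and $y_v=\mathbb EY_v$. Put $D=\sum_v\pi_v|y_v-x_v|$. Then
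$$\sum_v\pi_v\,\mathbb E|Y_v-x_v|\le3M^{1/3}(R+D).$$

**Proof.** Discard nodes with $\pi_v=0$, and order the remaining nonterminal nodes topologically as $v_1,v_2,\dots$. Let $\nu_j$ be the law of the position when the chain first leaves $\{v_1,\dots,v_j\}$. We track
$$Q(\nu)=\int|x|^2\,d\nu\in[0,R^2],\qquad\Gamma(\nu)=\iint|x-x'|\,d\nu\,d\nu\in[0,2R].$$
For $v=v_j$, pass from $\nu_{j-1}$ to $\nu_j$ in two steps.

First move mass $\pi_v$ from $x_v$ to $y_v$. This lowers $Q$ by at most $2R\pi_v|y_v-x_v|$, and $\Gamma$ by at most $2\pi_v|y_v-x_v|$.

Then spread this mass according to $Y_v$. Put $h_v=\pi_v\mathbb E|Y_v-y_v|$. The second moment $Q$ rises by at least $h_v^2/\pi_v$. In $\Gamma$, the cross terms do not decrease, by Jensen's inequality. The term pairing this mass with itself rises from $0$ to $\pi_v^2\mathbb E|Y_v-Y_v'|\ge\pi_vh_v$, where $Y_v'$ is an independent copy.

Summing over the nodes gives
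$$\sum h_v^2/\pi_v\le(R+D)^2,\qquad\sum\pi_vh_v\le2(R+D).$$
By Cauchy–Schwarz, $\sum h_v^{3/2}\le\sqrt2(R+D)^{3/2}$. By Hölder, $\sum h_v\le(2M)^{1/3}(R+D)$. Adding $D$ finishes the proof. ∎

### B.2 Length of the Lineage

Consider centered FLUE with $\alpha L\le1/2$. Fix $k_0\ge2$, and let $R$ be the maximum of $r(k)$ over $k_0-1\le k\le k_0+T$. Start the lineage at any state at a time $k_1\in(k_0,k_0+T]$. With sums over $k_0\le k<k_1$, define
$$\mathcal L=\sum\mathbb E|U_{k+1}-U_k|,\qquad\mathcal G=\sum\mathbb E\,t_k|\nabla f(V_k)|,\qquad\mathcal E=\sum\mathbb E|e_k|.$$
We have $|U_{k+1}-V_k|\le\mathbb E[|U_{k+1}-U_k|\mid S_{k+1}]$. Lemma 1 and the triangle inequality therefore give
$$\mathcal E\le\frac{\alpha L}\gamma(3\mathcal L+2R).\tag{6}$$

The lineage can visit $nNT$ nodes. The next lemma removes the factor $N$.

**Lemma 4.** $\mathcal L\le C\gamma^{-1}(nT)^{1/3}\log T\,(R+\mathcal G+\mathcal E)$.

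**Proof.** Call $(s,k)$ a *client node*, with position $u_s(k)$. Add a *server node* $(i,k)$ with position $\frac1N\sum_lu_{li}(k)$. Route through it the transitions of $P(k)$ that stay in slot $i$. From $((l,i),k+1)$ the chain thus goes to the server with probability $\gamma_i(k)$, and from there to a uniformly chosen client. Stop at the client nodes of time $k_0$.

Let $X_0,X_1,\dots$ be the positions of this chain, $\mathcal F_j$ its filtration, and $d_j=\mathbb E[X_{j+1}-X_j\mid\mathcal F_j]$. Its expected length is at least $\mathcal L$. The drift $d_j$ is zero at server nodes, and equals $t_k\nabla f(V_k)-e_k$ at client nodes. Hence $D:=\mathbb E\sum|d_j|\le\mathcal G+\mathcal E$.

Mark the starting node, the server nodes and the terminal nodes. Cut the path into excursions between consecutive marked nodes. For an excursion from time $a$ to time $b$, put
$$W=|X_b-X_a|+\sum_{a\le j<b}|d_j|.$$
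The chain observed at marked nodes has at most $nT+1$ nonterminal nodes and total drift at most $D$. By Lemma 3,
$$\mathbb E\sum_{\text{excursions}}W\le C(nT)^{1/3}(R+D).\tag{7}$$

Consider the excursion containing the step $j\to j+1$. Its start $a$ is $\mathcal F_j$-measurable. Optional stopping gives $|X_j-X_a|\le\mathbb E[W\mid\mathcal F_j]$ and $|X_{j+1}-X_a|\le\mathbb E[W\mid\mathcal F_{j+1}]$. Summing over $j$,
$$\mathcal L\le2\,\mathbb E\sum_{\text{excursions}}(b-a)W.$$

Let $q=\lceil3\gamma^{-1}\log T\rceil$. The probability of $q$ consecutive client-to-client steps anywhere on the path is at most $T(1-\gamma)^q\le T^{-2}$. Outside this event, every excursion has $b-a\le q+1$, and (7) applies. On this event, the sum is at most $2T(2R+2RT)\le8RT^2$, which contributes at most $16R$ to the bound on $\mathcal L$. ∎

The weights $w_{li}(k)$ can differ between states, so gradient steps can also separate the models. Their total length is small.

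**Lemma 5.** $\mathcal G\le R+2(R+\mathcal E)\log T$.

**Proof.** For $\lambda>0$, let $\varphi(x)=\min_y\{f(y)+\lambda|x-y|\}$ be the Pasch–Hausdorff envelope of $f$. It is convex and $\lambda$-Lipschitz, and $0\le\varphi(x)\le\lambda|x|$. For $g=\nabla f(x)$, $0<t\le1/(2L)$ and $x'=x-tg$, we claim that
$$\varphi(x')\le\varphi(x)-t\lambda^2\,\mathbf 1\{|g|\ge2\lambda\}.\tag{8}$$

Let $y$ attain the minimum at $x'$, and put $q=\nabla f(y)$. Optimality gives $|q|\le\lambda$ and $x'-y=sq$ with $s\ge0$. It also gives $|q|=\lambda$ unless $y=x'$. Consequently $q$ is a subgradient of $\varphi$ at $x'$. Co-coercivity of $\nabla f$ gives
$$|g-q|^2/L\le\langle g-q,x-y\rangle=t|g-q|^2+(t+s)\langle g-q,q\rangle.$$
Thus $\langle g,q\rangle\ge|q|^2$, and $\varphi(x)-\varphi(x')\ge t|q|^2$. If $y=x'$, then $|q|\ge(1-tL)|g|\ge|g|/2$. This proves (8).

Apply (8) at $V_k$, use $\mathbb E\varphi(V_k)\le\mathbb E\varphi(U_k)$, and telescope. Taking $\lambda=v/2$ gives
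$$\sum\mathbb E\big[t_k\mathbf 1\{|\nabla f(V_k)|>v\}\big]\le2(R+\mathcal E)/v.$$
The left side is also at most $\alpha T$, and it vanishes for $v\ge LR$. Its integral over $v$ is $\mathcal G$. Use the bound $\alpha T$ on $[0,LR/T]$ and the displayed bound on $[LR/T,LR]$. ∎

### B.3 Overall Convergence Rate

**Proof of Theorem 3.** Combining (6) with Lemmas 4 and 5 gives
$$\mathcal E\le\theta(R+\mathcal E),\qquad\theta=C\gamma^{-2}\alpha L\,(nT)^{1/3}\log^2T.$$
Since $T\le4K/(\alpha L)$,
$$\theta^3\le C\gamma^{-6}(\alpha L)^2\,nK\log^6\frac{4K}{\alpha L}.$$
The right side is increasing in $\alpha L$ on $(0,1/10]$. Under the hypothesis, with $c=c(\gamma)$ small, it is at most $C\gamma^{-6}c^2\log^6(1/c)$. Choose $c$ so that $\theta\le1/17$. Then $\mathcal E\le R/16$.

For $t\le1/L$, we have $|x-t\nabla f(x)|\le(1-t\mu)|x|$. Lemma 1 therefore gives $\mathbb E|U_{k+1}|\le(1-\beta)\mathbb E|U_k|+\mathbb E|e_k|$. The starting state was arbitrary, so
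$$r(k_1)\le(1-\beta)^{k_1-k_0}\bar r(k_0)+R/16.$$
Maximizing over $k_1$ shows that $R\le2\bar r(k_0)$. For $k_1\ge k_0+T-1$, the right side is at most $(e^{-2}+\frac18)\bar r(k_0)\le\frac12\bar r(k_0)$. ∎

## Appendix C: Lower Bounds

### C.1 The Instance

Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi\mathrm i/3}$. Take the quadratic losses with
$$\nabla f_l(z)=\mu z+(L-\mu)e^{2\pi\mathrm il/N}\bar z.$$
Their gradients are $L$-Lipschitz, and $f=\mu|z|^2/2$. They are convex when $L=2\mu$.

Group the slots into $\lfloor n/3\rfloor$ triples, each containing the types $\nu=0,1,2$. A slot $j$ of type $\nu$ has
$$B_{jl}=w+\tfrac12\cos(2\pi l/N-2\pi\nu/3).$$
This encoder has rank at most $3$. Since $N\ge3$, the coded gradient of type $\nu$ is
$$w\mu z+\lambda\omega^\nu\bar z,\qquad\lambda=(L-\mu)/4\ge L/8.$$
A nonnegative row of sum one decodes with weight $w$ whenever $\sum_jA_{ij}\omega^{\nu_j}=0$.

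All clients use the same rows and initial values, so we omit the client index. Any leftover slot copies slot 1. It has the same encoding row and initial values, and it uses the decoding row of slot 1 with the diagonal weight moved to itself.

**Proof of Theorem 4(a).** Let every row put weight $1/6$ on each slot of its own triple, and a further $1/6$ on each slot of the first triple. If $x_\nu^+=a+b\omega^\nu$ with $a,b$ real, one cycle maps
$$(a,b)\mapsto\big((1-\beta)a-\alpha\lambda b,\ -\alpha\lambda a-\beta b\big),$$
and the new model $u$ equals $a$. The larger eigenvalue is $-\beta+\frac12\big(1+\sqrt{1+4\alpha^2\lambda^2}\big)$, and its eigenvector has $a\ne0$. It exceeds $1$ when $\alpha^2\lambda^2>\beta(1+\beta)$. This holds because $\beta\le1$ and $\alpha L>128/K$. ∎

### C.2 A Token Game

Put $\xi=\alpha L/256$. Tokens occupy points of $\mathbb C$. In one *round*, any set of tokens may move. Each mover goes to a point $(a+a')/2+e$ with $|e|\le\xi|a-a'|$. Here $a,a'$ are the positions of two tokens that do not move in that round, called its *parents*.

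**Lemma 6.** Let $m_1,\dots,m_\ell\ge8$ be powers of two with $\xi\prod_r(m_r/4)\ge1$, and put $\Pi=\prod_rm_r$. Suppose there are at least $2\sum_rm_r+3$ tokens, two of them at $\pm z\ne0$. In at most $\Pi^3/m_1$ rounds, two tokens can be placed at $\pm2\mathrm iz$. Every position created has modulus at most $5|z|$, and the parents in every move are at least $|z|/\Pi$ apart.

**Proof.** By rotation and scaling, assume $z=1/2$. Put $c_\ell=1$ and $c_{r-1}=4c_r/m_r$, so that $c_0\le\xi$.

Suppose that tokens at $a,b$ have $W=\operatorname{Re}(b-a)>0$. An *$r$-lift* places a token at $(a+b)/2+\mathrm ih$, for any prescribed real $h$ with $|h|\le c_rW$, without moving $a$ or $b$. A $0$-lift is a single move.

For $r\ge1$, let $m=m_r$ and define
$$z_j(y)=a+\frac jm(b-a)+4\mathrm iy\,\frac{j(m-j)}{m^2},\qquad0\le j\le m.$$
Place tokens at the points $z_j(0)$ by $\log_2m$ rounds of bisection. Then change $y$ from $0$ to $h$ in $m^2/4$ equal increments. For one increment $y\to y'$,
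$$z_j(y')-\tfrac12\big(z_{j-1}(y)+z_{j+1}(y)\big)=\mathrm i\Big(4(y'-y)\frac{j(m-j)}{m^2}+\frac{4y}{m^2}\Big).$$
The modulus is at most $8|h|/m^2\le c_{r-1}\cdot2W/m$. So each new point is an $(r-1)$-lift of two old points. Keep the old points until the increment is complete, and then reuse their tokens. The output is $z_{m/2}(h)$.

An $r$-lift uses at most $2\sum_{s\le r}m_s$ tokens besides $a$ and $b$. For $r=1$, perform all the moves of an increment in one round. For $r>1$, perform the sub-lifts one after another. The round counts satisfy $T_1\le m_1^2/2$ and $T_r\le m_r^3T_{r-1}$. Two $\ell$-lifts from $\mp1/2$, with $h=\pm1$, therefore take at most $\Pi^3/m_1$ rounds.

By induction, every point created in an $r$-lift lies horizontally between $a$ and $b$, and within vertical distance $2c_rW$ of their segment. The inductive step is $c_rW+2c_{r-1}\cdot2W/m\le2c_rW$. This gives the bound on the modulus. All parents have horizontal separation at least $\prod_r(2/m_r)$, which gives the bound on distances. ∎

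### C.3 Playing the Game with Decoding Rows

Each triple represents a token $b$. Its three slots use the same decoding row, and hence hold a common model $z_b(k)$. The row gives slot $(c,\nu)$ the weight
$$\tfrac13p_c\big(1+\operatorname{Re}(\tau_c\omega^{-\nu})\big).$$
We use two kinds of rows.

- An *idle* row has $p_b=1$ and $\tau_b=0$.
- A *moving* row with parents $a,a'$ has $p_b=1/2$, $p_a=p_{a'}=1/4$, $\tau_b=0$ and $\tau_a=-\tau_{a'}=\tau$, where $|\tau|\le1$.

The weights on triple $c$ sum to $p_c$, and their sum against $\omega^\nu$ is $p_c\tau_c/2$. Both kinds of rows therefore satisfy Assumption 2 with $\gamma=1/6$. Centered FLUE becomes
$$z_b(k+1)=\sum_cp_c\big(z_c(k)-\beta z_c(k-1)\big)-\frac{\alpha\lambda\tau}8\,\overline{z_a(k-1)-z_{a'}(k-1)},$$
where the last term is absent for idle rows. Taking $A(0)=I$ and choosing $x^\pm(0)$ realizes any initial pair $z(0),z(1)$.

Suppose that $\beta\le1/16$. Let $\rho\ge1-2\beta$ be the larger root of $\rho^2-\rho+\beta=0$, and put $\vartheta=\beta/\rho^2\le1/8$. In the variables $\hat z(k)=\rho^{-k}z(k)$,
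$$\hat z_b(k+1)=\sum_cp_c\big((1+\vartheta)\hat z_c(k)-\vartheta\hat z_c(k-1)\big)+e_b.\tag{9}$$
For a mover, the choice of $\tau$ realizes any $e_b$ with
$$|e_b|\le4\xi\,|\hat z_a(k-1)-\hat z_{a'}(k-1)|.\tag{10}$$

Define the *resting point* $y_b=(\hat z_b(k)-\vartheta\hat z_b(k-1))/(1-\vartheta)$. An idle row preserves $y_b$ and multiplies $\hat z_b-y_b$ by $\vartheta$.

Let $\pm z$ be the current starting pair in Lemma 6, and suppose that all token positions have modulus at most $5|z|$. The system *represents* the game position if each $y_b$ is the position of token $b$, and both $\hat z_b(k)$ and $\hat z_b(k-1)$ lie within $|z|$ of it.

**Lemma 7.** Every round in Lemma 6 can be carried out in $C\log(\Pi/\xi)$ cycles, preserving this representation.

**Proof.** Give moving rows to the movers and idle rows to all other tokens, at first with $e_b=0$. Let $o_b$ be the midpoint of the parents' positions for a mover, and let $o_b=y_b$ otherwise. Let $H$ be the largest distance from $o_b$ to $\hat z_b(k)$ or $\hat z_b(k-1)$, over all $b$. Initially $H\le11|z|$.

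By (9), the next distance is at most $\vartheta H$ for an idle token. For a mover it is at most $\frac12(1+2\vartheta)H+\frac12\vartheta H\le\frac34H$. So $H$ shrinks by a factor $3/4$ every two cycles. Continue until $H\le\xi|z|/(4\Pi)$.

Now run one more cycle. Consider a mover whose parents are at distance $\Delta$, so that $H\le\xi\Delta/4$. Placing its resting point exactly at its target requires
$$|e_b|\le\xi\Delta+2H\le2\xi\Delta.$$
Condition (10) permits $4\xi(\Delta-2H)\ge2\xi\Delta$. Afterwards, the mover's last two values are within $H+\xi\Delta\le20\xi|z|\le|z|$ of the target. Idle tokens keep their resting points. ∎

**Proof of Theorem 4(b).** With $C$ large enough, the hypotheses give $256\le1/\xi\le K$ and $\beta\le1/16$. Let $m$ be the largest power of two not exceeding $n/(12\ell)$. Then $m>n/(24\ell)>4K^{1/\ell}$, so $m\ge8$ and $(m/4)^\ell\ge1/\xi$.

Write the least power of two that is at least $1/\xi$ as $\prod_r(m_r/4)$. Use at most $\ell$ factors with $8\le m_r\le m$, all but the last having $m_r=m$. Then
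$$\Pi\le2\cdot4^\ell/\xi,\qquad m_1\ge\min\{m,4/\xi\}.$$
The $\lfloor n/3\rfloor\ge4m\ell$ available tokens suffice for Lemma 6.

Start with two tokens at $\pm1$, the others at $0$, and $\hat z(0)=\hat z(1)$. Apply Lemmas 6 and 7 repeatedly. Each application doubles the modulus of the starting pair within
$$T'\le C^\ell\log K\,\big(\xi^{-2}+\xi^{-3}/n\big)$$
cycles. Since $\beta=256\xi/K$,
$$\beta T'\le C^\ell\log K\Big(\frac1{\xi K}+\frac1{\xi^2nK}\Big).$$
This is at most $1/8$ when the constant in the hypothesis is large enough. Hence $2\rho^{T'}\ge2(1-2\beta T')\ge3/2$. Since $|y_b|\le2\max\{|\hat z_b(k)|,|\hat z_b(k-1)|\}$, the original models diverge exponentially. ∎

**Remark.** The finiteness and SIA conditions of [1] do not prevent this divergence. For a bounded set of matrices, the joint spectral radius equals the supremum, over finite products $M$ of length $j$, of the $j$-th root of the spectral radius of $M$ [3]. Apply this to the maps on $(u(k),u(k-1))$ above. Some periodic schedule then diverges. Mixing each of its matrices with a sufficiently small amount of the matrix from part (a) preserves both Assumption 2 and divergence, and gives every matrix a positive column.

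**Proof of Corollary 5.** For the lower bound on $\alpha^*$ and the upper bound on the number of cycles, use Theorem 3 when $n\le K$ and Theorem 2 when $n>K$.

For the upper bound on $\alpha^*$ when $n\ge K^\varepsilon$, use Theorem 4(b) with $\ell=\lceil2/\varepsilon\rceil$. If only $t=n/\log K\to\infty$, take $\ell=\lceil2\log K/\log t\rceil=o(\log K)$. Then $100\,\ell K^{1/\ell}\le100\,\ell\sqrt t\le n$ for large $K$, and $C^\ell=K^{o(1)}$.

Finally, idle rows admit the solution $z(k)=\rho^kz(0)$ with $\rho\ge1-2\beta$. Any step size below the divergence bound of Theorem 4(b) therefore needs $\Omega(K/(\alpha L))$ cycles to halve the error. This gives the matching lower bound on the number of cycles. ∎
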